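# On Absent-Mindedness over Long Horizons in Multi-Agent Influence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov game played for $T$ steps with stationary policies is a multi-agent influence diagram whose agents are absent-minded. It may have no Nash equilibrium in behavioural policies, but it always has one in behavioural mixtures. We ask whether these equilibria settle down as $T$ grows. We show that an $\varepsilon$-equilibrium requires a number of behavioural policies that is independent of $T$, and that equilibrium payoffs transfer, up to $\varepsilon$, between all horizons beyond a doubly exponential threshold. In particular, zero-sum values converge. The limit can differ from the classical one, and the double exponential is unavoidable: we give a fully observed game with nine states whose value is $\Theta(1/\log\log T)$. For agents with a clock, convergence is always polynomially fast.

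## 1 Introduction

Multi-agent influence diagrams (MAIDs) describe a game by a directed acyclic graph of chance, decision, and utility variables [16]. A MAID's mechanised graph also contains a node for each distribution that governs these variables. Fox et al. [8] use it to model *absent-mindedness*: an agent is absent-minded when several of their decisions draw on a single decision rule node.

One of their applications is to Markov games, where an agent with a stationary policy uses the same rule at every step. With discounted rewards this restriction is harmless, because the future looks the same at all times. A MAID, however, has a finite horizon, and an absent-minded agent cannot tell how much of it is left. A Nash equilibrium (NE) in behavioural policies can then fail to exist. Mixing over pure policies is an incomplete remedy, since an absent-minded agent may gain by deviating to a behavioural policy [8, Proposition 2]. An equilibrium that resists both kinds of deviation does exist in *behavioural mixtures*, where each agent privately draws a behavioural policy at the outset.

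In this work, we ask what happens to these equilibria as the horizon $T$ grows. We first show that the initial draw need not become more complicated: $O(\varepsilon^{-2}\log(1/\varepsilon))$ policies per agent suffice for an $\varepsilon$-NE at every horizon (Proposition 1). We use this to prove that equilibrium payoffs stabilise, and that the value of every zero-sum game converges (Proposition 2). The limit need not be the one obtained by agents who keep time (Proposition 3). Finally, we exhibit a fixed game in which coming within $\varepsilon$ of the limit takes a horizon of $\exp\exp(\Theta(1/\varepsilon))$ (Proposition 4). The main text contains proof sketches, and the appendices contain complete proofs.

**Related Work.** Randomising over behavioural strategies in games with repeated decisions goes back to Isbell [15] and Alpern [1]. Later work considers the interpretation [18], complexity [21], and cost [3] of imperfect recall in a given game tree. We are not aware of earlier results on the long-horizon limit in behavioural mixtures.

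The closest results concern agents who keep time or who discount. Bewley and Kohlberg [4] proved that the values of Shapley's stochastic games [20] converge, and Renault and Ziliotto [19] proved convergence of discounted stationary equilibrium payoffs. Both arguments rest on a semialgebraic description of equilibria. Here the degree of the payoff functions grows with $T$, and the mixed value of a semialgebraic family of games need not itself be semialgebraic [6]. We get around these obstacles by combining three existing ideas: randomising a deadline [7], sampling a small support [17], and controlling that support by VC dimension [11].

Our examples build on the Big Match [5], in which clocks and memory have been studied against unrestricted opponents [12]. Quantities that are doubly exponential in the number of states are familiar in stochastic games [13]. In our lower bound the game is fixed, and only the accuracy varies.

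## 2 The Model

We largely follow the notation of [8]. A **Markov game** has $n$ agents, a finite set of states $S$, an initial state $s_0$, finite action sets, transition probabilities, and reward functions $r^i$. All probabilities and rewards are rational. Action sets may depend on the state; duplicating actions restores a common domain. Logarithms are natural, and constants hidden by $O(\cdot)$ depend only on the game.

In our examples, Alice maximises the reward and Bob minimises it. We write $x^*$ for an absorbing state that pays $x$ at every step.

**Example 1.** *In state $s_0$ the reward is $0$, and Alice chooses whether to stay or to move to state $d$, where a contest takes place. At $d$, she chooses one of three actions while Bob simultaneously chooses whether to ring a bell (Table 1).*

| State | Alice's action | Reward | Next state if Bob rings | Next state otherwise |
|---|---|---|---|---|
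| $d$ | left | $1$ | $(-1)^*$ | $d$ |
| $d$ | right | $-1$ | $1^*$ | $d$ |
| $d$ | gamble | $-3$ | $4^*$ with probability $\frac14$, else $d$ | $d$ |

*Table 1: The contest. Its first two rows form the Big Match.*

**Definition 1.** The **horizon-$T$ MAID** $\mathcal M_T$ of a Markov game has chance variables $S_t$, decisions $A^i_t$, and utilities $R^i_t=r^i(S_t,A^1_t,\dots,A^n_t)/T$ for $0\le t<T$. We have $S_0=s_0$, and later states follow the transition probabilities. Each $A^i_t$ observes only $S_t$. In the mechanised graph, all of agent $i$'s decisions are children of one decision rule node $\Pi^i$.

A **behavioural policy** $\pi^i\in\boldsymbol P^i$ therefore assigns one distribution over actions to each state. A profile $\pi\in\boldsymbol P$ induces a transition matrix $Q_\pi$ and expected reward vectors $r^i_\pi$, whose entries are polynomials in $\pi$. If $\mathbf e$ is the row vector indicating $s_0$, then
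$$EU^i_T(\pi)=\frac1T\sum_{t<T}\mathbf e\,Q_\pi^t\,r^i_\pi .$$

**Definition 2.** A **behavioural mixture** $\mu^i$ is a Borel probability distribution on $\boldsymbol P^i$. Its **size** is the cardinality of its support. Agents draw their policies independently, and payoffs extend to mixtures by taking expectations. A profile of mixtures is an **$\varepsilon$-NE** if no agent gains more than $\varepsilon$ by switching to any behavioural policy (equivalently, to any mixture). An **NE** is a $0$-NE.

In the mechanised graph, the draw is made at a correlation variable $C^i$ [8], and the size is the number of values that $C^i$ takes. Policy spaces are compact and payoffs are continuous, so every $\mathcal M_T$ has an NE [9]. In a two-agent zero-sum game, all NEs give Alice the same payoff, the **value** $v_T$.

There are two natural benchmarks. If each $A^i_t$ has its own decision rule, the agents effectively have a clock, and we obtain the classical value $v_T^{\mathrm{clock}}$. It converges at rate $O(T^{-\theta})$ for some $\theta>0$ depending on the game ([4]; see also [6, Theorem 3]). If instead the agents are absent-minded and may mix only over pure policies, they play a finite matrix game. Its entries are time averages of finite Markov chains, so its value converges at rate $O(1/T)$.

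## 3 Equilibria over Long Horizons

### 3.1 The Size of the Correlation Variable

The payoffs in $\mathcal M_T$ are polynomials of degree $O(T)$, so counting moments bounds the size of an equilibrium mixture only by a polynomial in $T$. For approximate equilibria, the dependence on $T$ disappears.

**Proposition 1.** *For every Markov game there is a constant $K$ with the following property. For all $\varepsilon\in(0,\frac12]$, all $T$, and every NE $\mu$ of $\mathcal M_T$, there is an $\varepsilon$-NE of $\mathcal M_T$ whose payoffs are within $\varepsilon$ of those of $\mu$ and whose mixtures have size at most $K\varepsilon^{-2}\log(1/\varepsilon)$.*

*Proof sketch.* Replace the deadline by a sum of $m$ geometric variables with total mean $T$. This changes payoffs by $O(m^{-1/2})$ and turns them into rational functions of degree $O(m)$, whatever $T$ is. Their level sets have VC dimension $O(\log m)$, so a small sample from $\mu$ preserves the payoff of every deviation. ∎

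### 3.2 Convergence

Once both the degree and the size are bounded, an approximate equilibrium is a solution to a fixed system of quantified polynomial inequalities. The horizon enters this system as a single real parameter.

**Proposition 2.** *For every Markov game there is a constant $K$ with the following property. Let $\varepsilon\in(0,\frac12]$ and*
$$T,T'\ \ge\ \exp\exp\big(K\varepsilon^{-2}\log^2(1/\varepsilon)\big).$$
*Then for every NE of $\mathcal M_T$, there is an $\varepsilon$-NE of $\mathcal M_{T'}$ whose payoffs are within $\varepsilon$ of its payoffs. In particular, in every two-agent zero-sum game, $v_T$ has a limit $v_\infty$, and*
$$|v_T-v_\infty|=O\!\left(\frac{\log\log\log T}{\sqrt{\log\log T}}\right).$$

*Proof sketch.* By quantifier elimination, the solvability of the system changes only finitely often as $m/T$ tends to zero. Bounds on the coefficients produced by the elimination locate the last change. ∎

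With any number of agents, it follows that each accumulation point of NE payoffs is also the limit, along *all* horizons, of the payoffs of $\varepsilon_T$-NEs with $\varepsilon_T\to0$.

### 3.3 The Lasting Effect of a Clock

One might expect the deadline to matter less and less, so that $v_\infty$ is the classical limit. This is false. In Example 1, Bob should ring at a rate suited to the time remaining. Alice can use a rare action to start the contest at a time of order $T$, and without a clock Bob cannot prepare for all such delays at once.

**Proposition 3.** *In Example 1, $v_T^{\mathrm{clock}}\to0$ but $v_\infty>0$.*

*Proof sketch.* The actions left and gamble force Bob to put constant weight on ringing probabilities of order $1/T$. Alice has a mixture of three delays that profits from every such probability and, asymptotically, loses against none. ∎

## 4 Lower Bounds

The threshold in Proposition 2 comes from quantifier elimination, and might appear to be an artefact of that method. We now show that a doubly exponential threshold is necessary, even for two agents who both observe the state.

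**Example 2.** *The contest at $d$ is as in Table 1, but Alice can no longer wait at $s_0$. She must either go directly to $d$ or take a detour through states $a$, $b$, and $c$, in each of which Bob may also ring (Table 2).*

| State | Alice's action | Reward | Next state if Bob rings | Next state otherwise |
|---|---|---|---|---|
| $s_0$ | direct | $0$ | $d$ | $d$ |
| $s_0$ | detour | $0$ | $a$ | $a$ |
| $a$ | wait | $0$ | $b$ | $a$ |
| $a$ | skip | $0$ | $b$ | $b$ |
| $a$ | test | $0$ | $1^*$ | $c$ |
| $b$ | wait | $0$ | $a$ | $b$ |
| $b$ | enter | $0$ | $d$ | $b$ |
| $b$ | test | $0$ | $0^*$ | $a$ |
| $b$ | idle | $1$ | $0^*$ | $b$ |
| $c$ | wait | $-3$ | $a$ | $c$ |
| $c$ | test | $-3$ | $b$ | $a$ |
| $c$ | stop | $-3$ | $0^*$ | $0^*$ |

*Table 2: The detour. With $d$ and the four absorbing states, the game has nine states.*

Write $\alpha,\beta,\gamma,\delta$ for Bob's probabilities of ringing at $a,b,c,d$. Alice still wants a delay of order $T$, and she can build one by cycling between $a$ and $b$. If she skips with probability $\xi/T$, where $T\alpha\le\xi\le T\beta$, then a cycle lasts about $T/\xi$ steps and she knows how many cycles to aim for. If $\xi$ lies outside this interval, the length of a cycle is determined by Bob's private draw.

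In effect, Bob hides an interval and Alice tries to hit it with a point. Her test and idle actions punish him unless the interval contains $[z^{2/3},z]$, where $z=T\beta$ is large. On a doubly logarithmic scale, such an interval has constant length, while the available range has length about $\log\log T$. Bob can therefore hide, but he has very little room in which to do so.

**Proposition 4.** *In Example 2, there are constants $\kappa,K>0$ such that, for all sufficiently large $T$:*

1. *$v_T\le K/\log\log T$;*
2. *against any behavioural mixture for Bob of size $k\le\infty$, Alice has a behavioural policy that earns at least $\kappa/\min\{k,\log\log T\}$.*

*In particular, $v_\infty=0$ and $v_T=\Theta(1/\log\log T)$.*

*Proof sketch.* For part 1, Bob uses the interval $[h,h^4]$ with $\log\log h$ uniformly distributed. We show that no combination of Alice's actions creates a delay of order $T$ for more than an $O(1/\log\log T)$ fraction of his draws. For part 2, we average the mixture from Proposition 3 over $\xi$. ∎

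In an $\varepsilon$-NE, Bob's mixture holds Alice to at most $v_T+2\varepsilon$. At long horizons it must therefore have size $\Omega(1/\varepsilon)$, and in an exact NE it must have size $\Omega(\log\log T)$. Thus the approximation in Proposition 1 is necessary. Taking $k=1$ shows that, for some fixed $\varepsilon>0$ and all large $T$, this game has no $\varepsilon$-NE in behavioural policies.

## 5 Applications and Conclusion

Fox et al. also use imperfect recall to model teams with limited communication. Propositions 1 and 2 extend to that setting, because their proofs use only two facts: each $\boldsymbol P^i$ is a fixed product of simplices, and $Q_\pi$ and $r^i_\pi$ are polynomials with rational coefficients. They therefore hold when agents see noisy signals of the state, when an agent is a team whose members have separate stationary rules, and when agents have a memory of fixed finite size. By contrast, with perfect recall and an imperfectly observed state, zero-sum values need not converge [24].

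We have shown that absent-minded play has a long-run limit, that $O(\log(1/\varepsilon))$ bits of initial randomness per agent suffice for an $\varepsilon$-NE, and that the horizon needed to approach the limit is doubly exponential in a power of $1/\varepsilon$ in the worst case. We have not determined that power exactly. Up to logarithmic factors, it lies between $1$ and $2$.

## A Sampling and Quantifier Elimination

We use three published results. Their implied constants are absolute.

**(F1)** [23, 10]. Any $s$ real polynomials of degree at most $\Delta$ in $\nu\le s$ variables realise at most $(8e\Delta s/\nu)^\nu$ sign vectors.

**(F2)** [22, Theorem 8.3.23]. Consider a family of events of VC dimension $V\ge1$ and $k$ independent samples from any distribution. The expected supremum, over the family, of the absolute difference between empirical frequency and probability is $O(\sqrt{V/k})$.

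**(F3)** [2, Theorem 14.16]. Consider a formula over the reals with one free variable, $k_1$ existentially quantified variables, and then $k_2$ universally quantified variables. Suppose its polynomials have degree at most $\Delta\ge2$ and integer coefficients of at most $B_0$ bits. Then it is equivalent to a Boolean combination of sign conditions on univariate integer polynomials whose coefficients have at most $B_0\Delta^{O(k_1k_2)}$ bits.

## B Proofs

Geometric random variables take values in $\{1,2,\dots\}$. We write $\psi(x)=\min\{x,1/x\}$, with $\psi(0)=0$, and note that $\int_0^\infty\psi(x)\,dx/x=2$.

### B.1 Proofs of Propositions 1 and 2

Rescaling rewards affects only the constants, so in this subsection they lie in $[0,1]$. For an integer $m\ge1$ and $q\in(0,1]$, let $W=(I-(1-q)Q_\pi)^{-1}$ and define
$$g^i_m(\pi,q)=\frac1m\sum_{j=1}^m\mathbf e\,Q_\pi^{j-1}(qW)^j\,r^i_\pi .$$
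We extend $g^i_m$ to mixtures by taking expectations.

**Lemma 1.** *The function $g^i_m$ takes values in $[0,1]$. It is a ratio of polynomials in $(\pi,q)$ of degree $O(m)$, with integer coefficients of $O(m)$ bits and a denominator that is positive on $\boldsymbol P\times(0,1]$. Moreover, $g^i_T(\pi,1)=EU^i_T(\pi)$, and for $T\ge m$,*
$$|g^i_m(\pi,m/T)-EU^i_T(\pi)|\le m^{-1/2}.$$

*Proof.* The matrix $qW=\sum_{t\ge0}q(1-q)^tQ_\pi^t$ is stochastic, which gives the range. The determinant of $I-(1-q)Q_\pi$ is non-zero for $q\in(0,1]$ and equals $1$ at $q=1$, so it is positive. By Cramer's rule, $m$ times its $m$th power is a denominator for $g^i_m$. The sum of the absolute values of a polynomial's coefficients is submultiplicative, which gives the bound on coefficients after clearing fractions. At $q=1$ we have $W=I$, and hence $g^i_T(\pi,1)=EU^i_T(\pi)$.

If $G$ is geometric with parameter $q$, then $\mathbb E\sum_{t<G}Q_\pi^t=W$ and $\mathbb E\,Q_\pi^G=qQ_\pi W$. Let $H$ be the sum of $m$ independent copies of $G$. Then $\mathbb E\sum_{t<H}Q_\pi^t=\sum_{j=1}^m(qQ_\pi W)^{j-1}W$, so
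$$g^i_m(\pi,q)=\frac qm\,\mathbb E\sum_{t<H}\mathbf e\,Q_\pi^t\,r^i_\pi .$$
For $q=m/T$, the variable $H$ has mean $T$ and variance at most $T^2/m$. The error is therefore at most $\mathbb E|H-T|/T\le m^{-1/2}$. ∎

**Lemma 2.** *There is a constant $K_0$ such that the following holds for all $m$, $q$, $\eta>0$, and integers $k\ge K_0\eta^{-2}\log(2m)$. For every profile of mixtures $\mu$, there is a profile $\hat\mu$, in which each agent draws uniformly from a list of $k$ policies, such that for all $i$ and $\varpi^i\in\boldsymbol P^i$,*
$$|g^i_m(\hat\mu,q)-g^i_m(\mu,q)|\le\eta,\qquad|g^i_m(\varpi^i,\hat\mu^{-i},q)-g^i_m(\varpi^i,\mu^{-i},q)|\le\eta .$$

*Proof.* Fix $i$ and consider the sets $\{\pi\in\boldsymbol P:g^i_m(\varpi^i,\pi^{-i},q)>x\}$, indexed by $\varpi^i$ and $x\in[0,1]$. By Lemma 1, whether a given $\pi$ belongs to such a set is determined by the sign of a polynomial of degree $O(m)$ in the $O(1)$ variables $(\varpi^i,x)$. By (F1), shattering $s$ points requires $2^s\le(2ms)^{O(1)}$. The VC dimension is thus $O(\log(2m))$.

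Apply (F2) and integrate over $x$. This shows that $k$ independent profiles drawn from $\mu$ estimate $g^i_m(\varpi^i,\mu^{-i},q)$, uniformly in $\varpi^i$, with expected error $O(\sqrt{\log(2m)/k})$. They also estimate the single number $g^i_m(\mu,q)$ with expected error at most $k^{-1/2}$.

Now draw $\pi^j_\ell$ from $\mu^j$, independently for all agents $j$ and all $\ell\in\mathbb Z_k$, and let $\hat\mu^j$ be uniform on agent $j$'s list. For each $(\sigma_1,\dots,\sigma_n)\in\mathbb Z_k^n$, the $k$ profiles $(\pi^1_{\ell+\sigma_1},\dots,\pi^n_{\ell+\sigma_n})$ are independent draws from $\mu$. The product distribution $\hat\mu$ is the average of the corresponding $k^n$ empirical distributions (compare [14]). By the triangle inequality, the same expected error bounds hold for $\hat\mu$. For large $K_0$, the sum of all $2n$ errors has expectation at most $\eta$, so some choice of lists works. ∎

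*Proof of Proposition 1.* Let $\eta=1/\lceil6/\varepsilon\rceil$, $m=\eta^{-2}$, and $k=\lceil K_0\eta^{-2}\log(2m)\rceil$. Let $g=g_m(\cdot,m/T)$ if $T\ge m$, and $g=g_T(\cdot,1)$ otherwise. By Lemma 1, $g$ is uniformly within $\eta$ of $EU_T$, so $\mu$ is a $2\eta$-NE for the payoffs $g$.

The profile $\hat\mu$ from Lemma 2 is then a $4\eta$-NE for $g$, and $g(\hat\mu)$ is within $2\eta$ of $EU_T(\mu)$. Hence $\hat\mu$ is a $6\eta$-NE of $\mathcal M_T$, with payoffs within $3\eta$ of those of $\mu$. ∎

*Proof of Proposition 2.* Keep $\eta$, $m$, and $k$ as above, and let $\mu$ be an NE of $\mathcal M_T$ with $T\ge m$. Choose $u\in\{0,\eta,\dots,1\}^n$ within $\eta$ of $EU_T(\mu)$. Let $\varphi(q)$ state that $0<q\le1$ and that there exist lists of $k$ policies per agent such that, for all $\varpi\in\boldsymbol P$ and all $i$, the associated profile $\hat\mu$ satisfies
$$g^i_m(\varpi^i,\hat\mu^{-i},q)\le g^i_m(\hat\mu,q)+4\eta\quad\text{and}\quad|g^i_m(\hat\mu,q)-u^i|\le3\eta .$$
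The previous proof shows that $\varphi(m/T)$ holds.

The formula has $O(k)$ existential and $O(1)$ universal variables. Each inequality contains $O(k^n)$ fractions with positive denominators. Clearing them gives polynomials whose degrees and coefficient lengths are $(1/\varepsilon)^{O(1)}$. By (F3), $\varphi$ is determined by the signs of integer polynomials in $q$ whose coefficients have at most $B=(1/\varepsilon)^{O(k)}$ bits, where $B$ does not depend on $u$.

A non-zero polynomial of this kind has no root in $(0,2^{-B-1})$, because its lowest non-zero term dominates there. The truth value of $\varphi$ is therefore constant on this interval. If $T,T'>m2^{B+1}$, then $\varphi(m/T')$ holds. By Lemma 1, its witness is a $6\eta$-NE of $\mathcal M_{T'}$ with payoffs within $5\eta$ of $EU_T(\mu)$. Finally,
$$\log\log(m2^{B+1})=O(k\log(1/\varepsilon))=O(\varepsilon^{-2}\log^2(1/\varepsilon)).$$

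In a zero-sum game, the payoff of an $\varepsilon$-NE is within $\varepsilon$ of the value. Thus $|v_T-v_{T'}|\le2\varepsilon$ beyond the threshold, and $(v_T)$ is a Cauchy sequence. The rate follows by taking $\varepsilon$ to be a large constant multiple of $\log\log\log T/\sqrt{\log\log T}$. ∎

### B.2 The Contest and the Proof of Proposition 3

We now return to the rewards in Tables 1 and 2. Let $w=T\delta$, and define
$$F(p)=\sum_{t<T}(1-p)^t,\qquad f(x)=\int_0^1e^{-xr}\,dr,\qquad\Lambda_w(s)=\int_0^{\max\{1-s,0\}}(2e^{-wr}-1)\,dr .$$
The function $\Lambda_w$ is $1$-Lipschitz on $[0,\infty)$, is at most $1$ in absolute value, and vanishes for $s\ge1$. For every $p\in[0,1]$,
$$\int_0^\infty\big|(1-p)^{\lfloor t\rfloor}-e^{-pt}\big|\,dt\le2 .$$
Indeed, for $p>0$ both functions have integral $1/p$ and lie below $e^{-p\lfloor t\rfloor}$, whose integral is at most $1+1/p$. This has three consequences, with errors that are uniform in all parameters.

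- **(E1)** $F(p)/T=f(Tp)+O(1/T)$.
- **(E2)** If play reaches $d$ at time $\tau$ and Alice always plays left, the rest of the game contributes $\Lambda_w(\tau/T)+O(1/T)$ to her expected utility. Always playing right contributes the negative of this.
- **(E3)** If $\tau$ is geometric with parameter $x/T$, then $\mathbb E\Lambda_w(\tau/T)=\mathbb E\Lambda_w(X_x)+O(1/T)$, where $X_x$ is exponential with rate $x$.

**Lemma 3.** *For $T\ge2$, let $\delta_T$ solve $F(\delta_T)=T/2$. If $\delta=\delta_T$ and play reaches $d$ at time $\tau<T$, then under any behavioural policy for Alice, the expected sum of the remaining rewards is at most $3\tau$.*

*Proof.* Rewards are at least $-3$, so it suffices to show that $T$ steps starting from $d$ yield at most $0$. Let $x$ be the probability of gamble, let $u$ be that of left minus that of right, and let $\theta=1-3x/4$. Then $|u|\le1-x\le\theta$, and play is absorbed with probability $\theta\delta$ at each step. The expected total is $(u-3x)F_1+(x-u)F_2$, where
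$$F_1=F(\theta\delta),\qquad F_2=\delta\sum_{t<T}(T-1-t)(1-\theta\delta)^t,\qquad F_1+\theta F_2=T .$$

Both $F_1$ and $F_2$ equal $T/2$ at $\theta=1$ and are non-increasing in $\theta$, so both are at least $T/2$. The identity $F_1+\theta F_2=T$, together with $2-\theta\le1/\theta$, then shows that both are at most $T/(2\theta)$. Also $T/2=F(\delta)\le1/\delta$, so $F_2\le\delta T^2/2\le T$. The total is therefore
$$u(F_1-F_2)+x(F_2-3F_1)\le\frac{(1-\theta)T}2-\frac{xT}2=-\frac{xT}8\le0 .\qquad∎$$

**Lemma 4.** *There is a compact interval $\mathcal I\subset(0,\infty)$ such that, in either example and for all large $T$, any mixture for Bob that holds Alice to at most $1/20$ satisfies $\Pr(w\in\mathcal I)\ge1/56$.*

*Proof.* Alice can go to $d$ immediately. By (E1), always playing left then earns $2f(w)-1$ and always gambling earns $4-7f(w/4)$, each up to $O(1/T)$. Adding these with weights $7$ and $2$ gives
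$$1-14\,\mathbb E[f(w/4)-f(w)]\le9/20+O(1/T).$$
The expectation is thus at least $1/28$ for large $T$. The function $f(w/4)-f(w)$ is at most $1$ and tends to $0$ as $w\to0$ or $w\to\infty$. Choose $\mathcal I$ so that it is at most $1/56$ outside $\mathcal I$. ∎

**Lemma 5.** *There are $\lambda_1,\lambda_2,\lambda_3$ with $\sum_\ell\lambda_\ell=0$ and $\sum_\ell|\lambda_\ell|=1$ such that the continuous function*
$$\Psi(w)=\sum_{\ell=1}^3\lambda_\ell\,\mathbb E\Lambda_w(X_\ell)$$
*satisfies $\Psi(0)=0$ and $\Psi(w)>0$ for $w>0$.*

*Proof.* Let $\chi(r)=\sum_\ell\lambda_\ell(1-e^{-\ell(1-r)})$, so that $\Psi(w)=\int_0^1\chi(r)(2e^{-wr}-1)\,dr$. Choose a non-zero solution of the two linear equations $\sum_\ell\lambda_\ell=0$ and $\int_0^1\chi=0$, and normalise it.

As a function of $e^{r-1}$, $\chi$ is a non-zero polynomial of degree at most three with roots $0$ and $1$. It therefore has at most one zero with $r\in[0,1)$. Its integral vanishes, so it changes sign exactly once, at some $r_0\in(0,1)$. Negating the $\lambda_\ell$ if necessary, we may assume that it is positive before $r_0$. Then
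$$\Psi(w)=2\int_0^1\chi(r)\,(e^{-wr}-e^{-wr_0})\,dr ,$$
and for $w>0$ the integrand is positive almost everywhere. ∎

Let $\Psi_0=\min_{w\in\mathcal I}\Psi(w)>0$. We say that Alice **draws an index** if she selects $\ell$ with probability $|\lambda_\ell|$ at the outset and, at $d$, always plays left if $\lambda_\ell>0$ and right otherwise.

*Proof of Proposition 3.* With a clock, let Bob ring with probability $1/j$ when $j\ge1$ steps remain after the current one. Credit each step at $d$ with its own reward and all the absorbing rewards that it triggers. The expected credit is $0$ for left and right and $-2$ for gamble, except at the last step, where it is at most $1$. Alice can secure $0$ by staying at $s_0$. Hence $0\le v_T^{\mathrm{clock}}\le1/T$.

Without a clock, let $T$ be large and suppose that $v_T\le1/20$. Alice draws an index $\ell$ and leaves $s_0$ with probability $\ell/T$ at each step. By (E2) and (E3), she earns $\mathbb E\Psi(w)+O(1/T)$ against an optimal mixture for Bob. By Lemmas 4 and 5, $\mathbb E\Psi(w)\ge\Psi_0/56$. Therefore $v_\infty\ge\min\{1/20,\Psi_0/56\}>0$. ∎

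### B.3 Proof of Proposition 4, Part 1

Let $T$ be large and let $L=\frac12\log(\frac18\log T)$. Bob draws $h$ so that $\log\log h$ is uniform on $[L,2L]$, and plays
$$\alpha=h/T,\qquad\beta=h^4/T,\qquad\gamma=h^{-2},\qquad\delta=\delta_T .$$
Then $L\le h\le T^{1/8}$, and $\log h$ has density at most $1/L$. For every fixed $x\ge0$ and integer $j\ne0$, it follows that
$$\Pr(h\le x\le h^4)\le\frac{\log4}L,\qquad\mathbb E\,\psi(xh^j)\le\frac2L .\tag{1}$$

Fix a behavioural policy for Alice. Going directly to $d$ earns at most $3/T$ by Lemma 3, so we may assume that she takes the detour. In Steps 1–3 we also fix $h$.

**Step 1: idling and testing earn little.** Each idle step ends the game with probability $\beta$. Idling therefore contributes at most $1/(\beta T)=h^{-4}$ to Alice's expected utility.

Let $n_a,n_b,n_c$ be the expected numbers of tests at $a,b,c$ within the horizon. As with idling, $n_b\le1/\beta$. Between any two moves from $c$ to $b$ there is a move from $b$ to $a$, so
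$$\gamma n_c\le1+\beta T+n_b .$$
Between any two moves from $a$ to $c$ there is a move from $c$ to $a$ or $b$, so
$$(1-\alpha)n_a\le1+\gamma T+n_c .$$
Since $\alpha\le\frac12$, the probability of moving from $a$ to $1^*$ within the horizon is
$$\alpha n_a\le2\alpha\Big(1+\gamma T+\frac{1+\beta T+1/\beta}\gamma\Big)=2\Big(\frac2h+\frac{h+h^3+h^7}T\Big)\le\frac{10}h .$$
These two sources of reward together contribute $O(1/L)$.

**Step 2: the contest.** Let $\tau$ be the time at which $d$ is reached, and let $\tau_a,\tau_b,\tau_c$ count the steps spent at $a,b,c$. If $\tau<T$, then $\tau=1+\tau_a+\tau_b+\tau_c$. In that case the contest yields at most $3\tau$ by Lemma 3, while the steps at $c$ have cost $3\tau_c$. The remaining contribution to Alice's expected utility is thus at most $3/T+3Y$, where
$$Y=\mathbb E\Big[\frac{\tau_a+\tau_b}T\,\mathbf 1\{\tau<T\}\Big].$$
It remains to show that $Y$ averages to $O(1/L)$ over $h$.

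**Step 3: the length of the detour.** Let $x_s$ and $x_e$ be Alice's probabilities of skip and enter. Let $t_a,t_b,t_c$ be her probabilities of testing, and let $x_c$ be her probability of not waiting at $c$. If $x_e=0$ then $Y=0$, so assume that $x_e>0$.

Modify the chain by redirecting the move from $a$ to $1^*$ towards $b$, and all moves to $0^*$ towards $a$. Every original path to $d$ is retained, so $Y$ can only increase. In the modified chain, after a step at $a$, the next step spent in $\{a,b\}$ is at $b$ with probability
$$p=\alpha+(1-\alpha)\Big(x_s+\frac{t_at_c\gamma}{x_c+(1-x_c)\gamma}\Big).$$
A step at $b$ leaves $b$ with probability $\beta+(1-\beta)t_b$, and goes to $d$ with probability $\beta x_e$. If we run the chain without a deadline, $\tau_a$ and $\tau_b$ are therefore geometric with parameters $\rho_a/T$ and $\rho_b/T$, where
$$\rho_a=\frac{Tp\beta x_e}{\beta+(1-\beta)t_b},\qquad\rho_b=T\beta x_e=x_eh^4 .$$

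A geometric variable $G$ with parameter $\rho/T$ satisfies $\Pr(G<T)\le\rho$ and $\mathbb EG/T=1/\rho$, so $\mathbb E[(G/T)\mathbf 1\{G<T\}]\le\psi(\rho)$. Thus $Y\le\psi(\rho_a)+\psi(\rho_b)$. We also have $Y\le\Pr(\tau_b<T)\le\rho_b$. Together these give
$$Y\le\psi(\rho_b)+\psi(\rho_a)\,\mathbf 1\{\rho_b>1\}.\tag{2}$$

**Step 4: averaging over $h$.** By (1), the first term of (2) averages to $O(1/L)$. For the second, note that up to absolute constant factors, $\rho_a$ equals
$$Tx_e\,p^*\min\{1,\beta/t_b\},\qquad\text{where}\quad p^*=\max\big\{\alpha,\ x_s,\ t_at_c\min\{1,\gamma/x_c\}\big\}.$$
Here a positive number divided by zero is read as $\infty$. Changing the argument of $\psi$ by a constant factor changes its value by at most that factor.

For each $h$, this expression is one of at most eight monomials $xh^j$, whose coefficients depend only on $T$ and Alice's policy. The factor $p^*$ contributes $1$, $0$, or $-2$ to the exponent, and $\min\{1,\beta/t_b\}$ contributes $0$ or $4$. By (1), the cases with $j\ne0$ contribute $O(1/L)$ in total.

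The exponent is zero only if $\min\{1,\beta/t_b\}=1$ and $p^*$ is one of the two constants $x_s$ and $t_at_c$. The monomial is then $\rho_bp^*/\beta$, which exceeds $p^*/\beta$ when $\rho_b>1$. For each of the two constants, there are two cases.

- If $p^*\le\beta$, then $h\le Tp^*\le h^4$, because $p^*\ge\alpha$. This has probability $O(1/L)$ by (1).
- If $p^*>\beta$, then $\psi(\rho_a)=O(\beta/p^*)=O\big(\psi(h^4/(Tp^*))\big)$. This averages to $O(1/L)$ by (1).

Every behavioural policy for Alice therefore earns $O(1/L)=O(1/\log\log T)$. ∎

### B.4 Proof of Proposition 4, Part 2

Fix a mixture $\mu$ for Bob, and let $v$ be Alice's best payoff against it. Write $y=T\alpha$ and $z=T\beta$.

**Step 1: Alice profits when she hits $[y,z]$.** For $\xi\in[3,T]$, define a mixture $\nu_\xi$ as follows. Alice draws an index $\ell$ and takes the detour. At $a$ she skips with probability $\xi/T$ and otherwise waits. At $b$ she enters with probability $\ell/\xi$ and otherwise waits. We claim that, against any behavioural policy for Bob, $\nu_\xi$ earns
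$$\Psi(w)\,\mathbf 1\{y\le\xi\le z\}+O\big(\psi(y/\xi)+\psi(z/\xi)+1/T\big),\tag{3}$$
with an absolute implied constant.

By (E2), the payoff is $\sum_\ell\lambda_\ell\,\mathbb E[\Lambda_w(\tau/T)\mid\ell]+O(1/T)$, where $\tau$ is the time at which $d$ is reached. If $\xi>z$, then $\Pr(\tau<T\mid\ell)\le T\beta\ell/\xi\le3z/\xi$, which gives (3).

Suppose instead that $\xi\le z$. Given $\ell$, we have $\tau=1+\tau_a+\tau_b$, where $\tau_b$ is geometric with parameter $\beta\ell/\xi$, and $\tau_a$ is geometric with parameter $p\ell/\xi$ for $p=\alpha+(1-\alpha)\xi/T$. Since $\mathbb E\tau_b/T\le\xi/z$ and $\Lambda_w$ is $1$-Lipschitz, we may replace $\tau$ by $\tau_a$ within the stated error. Two cases remain.

- If $\xi<y$, then $\mathbb E\tau_a/T\le\xi/y$. Each expectation is $\Lambda_w(0)+O(\xi/y)$, and the main terms cancel because $\sum_\ell\lambda_\ell=0$.
- If $y\le\xi$, then $x=Tp\ell/\xi$ lies in $[\ell,\ell(1+y/\xi)]$. The variables $X_x$ and $X_\ell$ can be coupled at expected distance $1/\ell-1/x\le y/\xi$. By (E3), the sum is $\Psi(w)+O(y/\xi+1/T)$.

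This proves (3).

**Step 2: Bob's interval is often long.** Let $D=10^4$ and $\sigma=D/T$. Let $z_0$ be a constant, to be fixed in Step 3, that is large enough that $D+\sqrt{Dz}\le z^{2/3}$ for all $z\ge z_0$. Call a policy for Bob **exposed** if
$$w\in\mathcal I,\qquad z\ge z_0,\qquad y\le z^{2/3}.$$
We show that $\mu$ gives probability at least $1/100$ to exposed policies, provided that $v$ is at most a constant $v_0>0$ and $T$ is large. Both thresholds may depend on $z_0$.

First let Alice take the detour, skip at $a$, and idle at $b$. By (E1), she earns $f(z)+O(1/T)$. Since $f$ is positive and decreasing,
$$\mu(z<z_0)\le\big(v+O(1/T)\big)/f(z_0).$$

Next consider two policies in which she takes the detour, always tests at $a$ and $b$, and stops at $c$ with probability $\sigma$. When she does not stop, she waits in the first policy and tests in the second. Run either chain without a deadline. Then $\mathbb E\tau_c\le1/\sigma$, and absorption takes at most $2+3\tau_c$ steps. Accounting for this delay and the cost of the steps at $c$, her expected utility in $\mathcal M_T$ is at least
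$$\Pr(\text{absorption at }1^*)-2/T-6/D .$$

Each visit to $a$ leads directly to $1^*$ with probability $\alpha$. The probability of reaching $0^*$ before the next visit to $a$ is at most $\sigma/\gamma$ under the first policy, and at most $\sigma+\gamma\beta$ under the second. Absorption at $1^*$ thus has probability at least $\frac12$ under the first policy if $\alpha\gamma\ge\sigma$, and under the second if $\alpha\ge\sigma+\gamma\beta$. Each of these two events consequently has $\mu$-probability at most $2(v+2/T+6/D)$.

Outside both events, $y\gamma<D$ and $y<D+\gamma z$. Hence $y^2\le Dy+Dz$, and so $y\le D+\sqrt{Dz}$. Combining these bounds with Lemma 4, the probability of an exposed policy is at least
$$\frac1{56}-\frac{24}D-4v-\frac8T-\frac{v+O(1/T)}{f(z_0)} .$$
This exceeds $1/100$ when $v_0\le1/20$ is small enough and $T$ is large.

**Step 3: averaging over $\xi$.** Let $\xi_0=z_0^{2/3}$, which is at least $3$. For a Borel set $J\subseteq[\xi_0,T]$, define
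$$|J|=\int_J\frac{d\xi}{\xi\log\xi}.$$
Then $|J|\le\log\log T$. For an exposed policy, the **window** $[z^{2/3},z]$ is contained in $[y,z]\cap[\xi_0,T]$ and has measure $\log\frac32$. For every $x\ge0$,
$$\int_J\psi(x/\xi)\,\frac{d\xi}{\xi\log\xi}\le\frac2{\log\xi_0}.$$

Suppose that $v\le v_0$ and that $J$ contains the window of every exposed policy in the support of $\mu$. Each $\nu_\xi$ earns at most $v$ against $\mu$. Integrating (3) over $\mu$ and over $J$, and using $\Psi\ge0$, gives
$$v\,|J|\ \ge\ \frac{\Psi_0\log\frac32}{100}-O\Big(\frac1{\log\xi_0}+\frac{\log\log T}T\Big).$$
The implied constant does not depend on $z_0$. We can therefore fix $z_0$ so that the right-hand side is at least some $\kappa_0>0$ for all large $T$.

Taking $J=[\xi_0,T]$ gives $v\ge\kappa_0/\log\log T$. If $\mu$ has finite size $k$, we may instead take $J$ to be a union of at most $k$ windows. Then $|J|\le k$, and so $v\ge\kappa_0/k$. The choice $\kappa=\min\{\kappa_0,v_0\}$ also covers the case $v>v_0$, which proves part 2.

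Applying part 2 to an optimal mixture for Bob gives $v_T\ge\kappa/\log\log T$. Together with part 1, this shows that $v_T=\Theta(1/\log\log T)$. ∎
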